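# On the Existence and Graph Size of Polynomial Path-Complete Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-complete barrier function proves the safety of a switched system by attaching a function to each node of a labeled graph and a non-increase inequality to each edge. In computations the functions are polynomials, so one must choose a graph and a degree. We characterize when some choice gives a robust certificate, and we show that a high degree cannot replace a large graph.

First, consider a $C^1$ system that maps a compact state set into its interior, with compact initial and unsafe sets. A polynomial certificate that tolerates small model errors, proportional to the distance from a finite set, exists if and only if the system is robustly safe and its chain recurrence is finite and hyperbolic. Dual De Bruijn graphs then suffice.

Second, we give a family of planar two-mode linear systems with expansion rate $1+\delta$, and a fixed specification with unbounded sets, for which the least number of nodes over all degrees is $\Theta(\log(1/\delta))$. With four modes, for every $N$ there is an open set of planar linear systems that have a quadratic certificate for this specification, but no real analytic certificate with at most $N$ nodes for any nonempty initial and unsafe sets. For the stability of switched linear systems, in contrast, one node and a high degree always suffice.

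## 1. Introduction

Switched systems model processes whose dynamics change abruptly, for instance when a communication link fails. Verifying their safety means showing that no switching sequence drives an initial state into an unsafe region. Barrier functions [3] reduce this task to finding a function that separates the two regions and does not increase along trajectories. These conditions are convex, so polynomial solutions can be sought by sum-of-squares (SOS) programming.

Anand, Jungers, Zamani and Allgöwer [1, 2] introduced *path-complete barrier functions* (PCBFs), in which several functions are linked by a graph. In [1] they extend the method to nonlinear systems, prove that the graph must be path-complete, and compare graphs by simulation relations. This leaves two basic questions open. Which safe systems have a polynomial PCBF? And is the graph needed at all, or would one polynomial of higher degree always do as well?

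**Related Literature.** Converse theorems give smooth barrier functions for Morse–Smale vector fields [4] and, under conditions weaker than global non-increase, for robustly safe systems [5]. An SOS converse is known for finite horizons [6]. These results do not involve a graph.

For the stability of switched linear systems, path-complete graphs [7] serve only to lower the degree, because a common SOS Lyapunov function always exists [8]. Accordingly, the lower bounds in [9, 10] apply to templates of bounded degree. A path-complete certificate also induces a common certificate, made of minima and maxima of its functions [11]. For stochastic systems this construction fails, and graphs are strictly more expressive than common supermartingales [12]. That separation comes from taking expectations and does not apply to deterministic systems. The closest work on unstable dynamics uses indefinite quadratic forms on graphs to characterize dominated splittings of linear systems [13].

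**Contributions.** Our first result, Theorem 4.4, answers the first question for robust certificates of $C^1$ systems that map a compact set into its interior. It gives a necessary and sufficient condition on the dynamics, allows saddles and several attractors, and identifies one sequence of graphs that works whenever any graph does.

Our second result is that the graph is indispensable for polynomial templates. Theorem 5.1 determines, up to a constant factor, the number of nodes needed by a two-mode planar family when the degree is unrestricted. Theorem 5.2 shows that a common saddle of four modes can exclude every analytic certificate with at most $N$ nodes, on an open set of systems, while a larger graph succeeds with quadratics. In particular, PCBFs certify systems that common and mode-dependent polynomial barrier functions cannot certify in any degree.

We draw on several classical ideas: chain recurrence [14], the description of hyperbolicity by bounded solutions and quadratic forms [15], storage functions [16], fast decreasing polynomials [17], and the overlapping contractions behind blenders [18]. The versions we need are proved below.

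**Outline.** Sections 2 and 3 state the problem and recall the framework. Section 4 proves the existence theorem, and Section 5 proves the bounds on graph size. Section 6 treats two nonlinear examples, including the platoon of [1]. Section 7 concludes.

## 2. Notations and Problem Statement

### 2.1. Notations

The Euclidean norm is $|\cdot|$. The $\ell^1$ norm and its induced matrix norm are $\|\cdot\|_1$. A *form* is a homogeneous polynomial. For a word $w=\sigma_0\ldots\sigma_{k-1}$ we write $|w|=k$ and $A_w=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. The empty word $\emptyset$ and $w$ itself both count as prefixes of $w$.

### 2.2. Problem Definition

We consider a switched system $S$ given by
$$x(t+1)=f_{\sigma(t)}(x(t)),\qquad f_\sigma:X\to X,\quad X\subseteq\mathbb R^n,$$
where $\sigma(t)$ ranges freely over a finite alphabet $\Sigma$. A *specification* is a pair of nonempty sets $X_0,X_u\subseteq X$. The system is *safe* if no trajectory from $X_0$ meets $X_u$.

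**Problem 2.1.** Characterize the systems whose safety has a robust polynomial path-complete certificate. Determine whether the size of the graph can be bounded when the degree is free.

## 3. Path-Complete Framework for Safety Verification

A graph $\mathcal G=(\mathcal V,\mathcal E)$ has finitely many nodes and labeled edges $(v,\sigma,v')$. It is *path-complete* if every finite word labels a path.

**Definition 3.1 (PCBF [1]).** A PCBF is a path-complete graph together with functions $B_v$, $v\in\mathcal V$, such that $B_v\le0$ on $X_0$, $B_v>0$ on $X_u$, and
$$B_{v'}(f_\sigma(x))\le B_v(x)\qquad\text{for all }x\in X,\ (v,\sigma,v')\in\mathcal E.\tag{3.1}$$

A PCBF implies safety [1]. We call it *polynomial* or *quadratic* if all $B_v$ are. We call it *analytic* if all $B_v$ are real analytic on a connected open set containing $X$. In that case no $B_v$ is constant on a nonempty open set, since $X_0$ and $X_u$ are nonempty.

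The *dual De Bruijn graph* $\mathcal D_L$ has node set $\Sigma^L$ and edges $(\sigma u,\sigma,u\tau)$, where $u\in\Sigma^{L-1}$ and $\sigma,\tau\in\Sigma$. It is path-complete.

For a path-complete graph, let $R(w)$ be the set of end nodes of paths labeled $w$. This set is nonempty. Moreover, $R(w'w)\subseteq R(w)$, and $R(ww')$ depends only on $R(w)$ and $w'$. We also use the following standard fact.

**Lemma 3.2.** Every path-complete graph has a path-complete strongly connected component.

*Proof.* Suppose that each of the $k$ components misses a word $w_i$. A path changes component at most $k-1$ times. A path labeled $(w_1\cdots w_k)^k$ therefore reads one full block $w_1\cdots w_k$ inside a single component, a contradiction. ∎

## 4. Existence of Robust Polynomial Certificates

The following assumption holds throughout this section.

**Assumption 4.1.** The sets $X,X_0,X_u$ are compact. Each $f_\sigma$ is $C^1$ near $X$, and $f_\sigma(X)\subset\operatorname{int}X$.

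**Definition 4.2 (Robust PCBF).** A PCBF is *robust* if there are $\varepsilon>0$ and a nonempty finite set $Z\subset X$ such that, for every edge $(v,\sigma,v')$ and all $x,y\in X$,
$$|y-f_\sigma(x)|\le\varepsilon\operatorname{dist}(x,Z)\quad\Longrightarrow\quad B_{v'}(y)\le B_v(x).\tag{4.1}$$

Such a certificate survives every $\varepsilon$-Lipschitz model error that vanishes on $Z$, which is typically a set of equilibria. Enlarging $Z$ or decreasing $\varepsilon$ preserves (4.1).

**Definition 4.3 (Chains and Recurrence).** An *$\varepsilon$-chain* is a sequence $x_0,\ldots,x_k\in X$, $k\ge0$, with $|x_{t+1}-f_{\sigma_t}(x_t)|<\varepsilon$ for some modes $\sigma_t$. Write $x\rightsquigarrow y$ if there is an $\varepsilon$-chain from $x$ to $y$ for every $\varepsilon>0$.

- $S$ is *robustly safe* if, for some $\varepsilon>0$, no $\varepsilon$-chain leads from $X_0$ to $X_u$.
- A pair $(z,\sigma)$ is *recurrent* if $f_\sigma(z)\rightsquigarrow z$. We then also call $z$ a recurrent point.
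- A *recurrent trajectory* is a sequence of recurrent pairs $(z_t,\sigma_t)_{t\in\mathbb Z}$ with $z_{t+1}=f_{\sigma_t}(z_t)$.
- $S$ has *finite hyperbolic recurrence* if there are finitely many recurrent pairs and, along every recurrent trajectory, the equation
$$\xi_{t+1}=A_t\xi_t,\qquad A_t=Df_{\sigma_t}(z_t),\tag{4.2}$$
has no nonzero solution bounded on $\mathbb Z$.

For one mode, the last condition says that the chain recurrent set consists of finitely many hyperbolic periodic orbits. We can now state the main result of the section.

**Theorem 4.4 (Existence of Robust PCBFs).** Under Assumption 4.1, the following statements are equivalent:

1. $S$ has a robust analytic PCBF on some path-complete graph.
2. $S$ is robustly safe and has finite hyperbolic recurrence.
3. $S$ has a robust polynomial PCBF on $\mathcal D_L$ for all sufficiently large $L$.

The threshold for $L$ can be chosen independently of the specification.

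We first relate chains to monotone functions. We then show that a robust certificate can be constant along a trajectory only in very special cases. Finally, we build certificates near the recurrent points and extend them to $X$.

### 4.1. Chains and Monotone Functions

The relation $\rightsquigarrow$ is *closed* in the following sense. If $\varepsilon_j$-chains lead from $x_j$ to $y_j$, where $\varepsilon_j\to0$, $x_j\to x$ and $y_j\to y$, then $x\rightsquigarrow y$. Indeed, either $x=y$, or we may replace the endpoints of the chains by $x$ and $y$.

**Lemma 4.5.**

(a) Recurrent pairs exist, and every finite trajectory made of recurrent pairs extends to a recurrent trajectory.

(b) Let $W:X\to\mathbb R$ be continuous, with $W\circ f_\sigma\le W$ for all $\sigma$. Suppose that there is a finite set $F$ such that $W(f_\tau(f_\sigma(x)))<W(x)$ for all $\sigma,\tau$ whenever $W(x)\notin F$. Then $x\rightsquigarrow y$ implies $W(y)\le W(x)$.

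(c) Let $Y,Y'\subseteq X$ be nonempty and compact, with $y\not\rightsquigarrow y'$ for all $y\in Y$, $y'\in Y'$. Let $Z$ be finite. There is a smooth $h:\mathbb R^n\to[0,1]$, constant near each point of $Z$, with $h=0$ on $Y$, $h=1$ on $Y'$, and $h\circ f_\sigma\le h$ on $X$ for all $\sigma$.

*Proof.* (a) If $z$ is a limit point of an orbit of $f_\sigma$, then $(z,\sigma)$ is recurrent by closedness. Any recurrent pair lies at time $0$ on a periodic $1/j$-chain, for every $j$. A diagonal subsequence of these chains converges to a bi-infinite trajectory. Periodicity and closedness give $z_{t+1}\rightsquigarrow z_t$ for all $t$. Attaching such a past to the first pair of a finite trajectory, and such a future to its last pair, proves the claim.

(b) Suppose that $W(x)<c<W(y)$, and choose $c\notin F$. Two exact steps map the compact set $\{W\le c\}$ into $\{W<c\}$. For small $\varepsilon$, two steps of an $\varepsilon$-chain therefore map this set into itself, and one step maps it into $\{W<W(y)\}$. Hence no $\varepsilon$-chain from $x$ reaches $y$.

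(c) Let $O$ be the set of endpoints of $\varepsilon$-chains that start at distance less than $\varepsilon$ from $Y$. By closedness, $O\cap Y'=\emptyset$ for small $\varepsilon$. Put $K=Y\cup\bigcup_\sigma f_\sigma(O)$. Every point of $X$ at distance less than $\varepsilon$ from $K$ lies in $O$.

Choose $0<\alpha<\alpha'<\varepsilon$ so that $\operatorname{dist}(z,K)\notin[\alpha,\alpha']$ for all $z\in Z$. Take a smooth $h$ equal to $0$ where $\operatorname{dist}(\cdot,K)\le\alpha$ and to $1$ where $\operatorname{dist}(\cdot,K)\ge\alpha'$. Then $h\circ f_\sigma=0$ on $O$ and $h=1$ on $X\setminus O$. ∎

### 4.2. Rigidity of Robust Certificates

Fix a robust analytic PCBF. Decrease $\varepsilon$ so that every $y\in\mathbb R^n$ satisfying the premise of (4.1) lies in $\operatorname{int}X$. Call a sequence in $X$ *admissible* if, for some modes $\sigma_t$,
$$|x_{t+1}-f_{\sigma_t}(x_t)|\le\tfrac\varepsilon2\operatorname{dist}(x_t,Z)\quad\text{for all }t.$$
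Following [11], define
$$W(x)=\min_w\ \max_{v\in R(w)}B_v(x).$$
There are finitely many sets $R(w)$, so $W$ is continuous.

**Lemma 4.6.** If $x_0,\ldots,x_k$ is admissible, then $W(x_k)\le W(x_0)$. If equality holds, then $x_t\notin Z$ for at most one index $t<k$.

*Proof.* Let $w$ attain the minimum at $x_0$, and let $v_k$ maximize $B_v(x_k)$ over $R(w\sigma_0\ldots\sigma_{k-1})$. There is a path $v_0,\ldots,v_k$ labeled $\sigma_0\ldots\sigma_{k-1}$ with $v_0\in R(w)$. Thus
$$W(x_k)\le B_{v_k}(x_k)\le\cdots\le B_{v_0}(x_0)\le W(x_0).$$

Suppose that all these terms equal $c$, and that $s<t<k$ are successive indices with $x_s,x_t\notin Z$. Applying (4.1) with $x=x_s$ and $y$ near $x_{s+1}$ gives $B_{v_{s+1}}\le c$ near $x_{s+1}$. Applying it with $x$ near $x_t$ and $y=x_{t+1}$ gives $B_{v_t}\ge c$ near $x_t$.

For $s<j<t$ we have $x_j\in Z$, so $x_{j+1}=f_{\sigma_j}(x_j)$. By (3.1) and continuity, the property "$B_{v_j}\ge c$ near $x_j$" propagates backward from $j=t$ to $j=s+1$. Hence $B_{v_{s+1}}$ is constant near the interior point $x_{s+1}$, which is impossible. ∎

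### 4.3. Construction of Certificates

In this subsection $S$ has finite hyperbolic recurrence, and $Z$ is its set of recurrent points. By Lemma 4.5(a), $Z\subset\operatorname{int}X$, and $f_\sigma(z)\in Z$ for every recurrent pair $(z,\sigma)$.

A *local certificate* on a graph is a family of forms $p_{v,z}$, $v\in\mathcal V$, $z\in Z$, of a common even degree $d\ge2$, such that
$$p_{v',f_\sigma(z)}\big(Df_\sigma(z)\xi\big)<p_{v,z}(\xi)\tag{4.3}$$
for every edge $(v,\sigma,v')$, every recurrent pair $(z,\sigma)$ and every $\xi\ne0$. The forms may be indefinite.

**Proposition 4.7.** For all large $L$, the graph $\mathcal D_L$ has a quadratic local certificate.

*Proof.* We first find $\gamma$ such that, along every recurrent trajectory and for every finitely supported sequence $(\xi_t)$,
$$\sum_t|\xi_t|^2\le\gamma\sum_t|\xi_{t+1}-A_t\xi_t|^2.\tag{4.4}$$

There is an $l$ such that all solutions of (4.2) on $[-l,l]$ satisfy $|\xi_0|\le\frac12\max_{|t|\le l}|\xi_t|$. Otherwise, normalizing the maxima to $1$ and taking a diagonal limit would give a nonzero bounded solution. By iteration, solutions on $[-M,M]$, where $M=kl$, satisfy $|\xi_0|\le2^{-k}\max_{|t|\le M}|\xi_t|$. Fix $k$ with $4^k\ge4(2M+1)$. Then
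$$\frac1{2(2M+1)}\sum_{|t|\le M}|\xi_t|^2-|\xi_0|^2$$
is positive definite on the space of these solutions. By Finsler's lemma, it becomes nonnegative on all sequences after we add $\gamma'\sum_{t=-M}^{M-1}|\xi_{t+1}-A_t\xi_t|^2$ with $\gamma'$ large. There are finitely many trajectory segments of this length, so one $\gamma'$ serves for all. Summing over time shifts gives (4.4) with $\gamma=4M\gamma'$.

Let $a$ bound the operator norms of the Jacobians at recurrent pairs. Given $z\in Z$ and a word $w$, follow $w$ from $z$. Let $T\le|w|$ be maximal such that the first $T$ pairs are recurrent, and let $A_t$ be their Jacobians. Define
$$Q_z^w(\xi_0)=\sup_{\xi_1,\ldots,\xi_T}\Big\{\sum_{t<T}\big(|\xi_t|^2-\gamma|\xi_{t+1}-A_t\xi_t|^2\big)-\gamma a^2|\xi_T|^2\Big\}.$$
Extend these $T$ steps to a recurrent trajectory, and extend $(\xi_t)$ by zero. Then (4.4) gives $Q_z^w(\xi)\le\gamma|\xi|^2$. A finite partial supremum of a quadratic form is a quadratic form, so $Q_z^w$ is quadratic.

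For a recurrent pair $(z,\sigma)$, put $z'=f_\sigma(z)$ and $A=Df_\sigma(z)$. Choosing $\xi_1=A\xi$ gives
$$Q_z^{\sigma w}(\xi)\ge|\xi|^2+Q_{z'}^w(A\xi).$$
Let $p_{v,z}$ be the sum of $Q_z^w$ over all prefixes $w$ of $v$. For an edge $(\sigma u,\sigma,u\tau)$, summing the last inequality over the $L$ prefixes of $u$ yields
$$p_{\sigma u,z}(\xi)-p_{u\tau,z'}(A\xi)\ge L|\xi|^2+Q_z^\emptyset(\xi)-Q_{z'}^{u\tau}(A\xi)\ge(L-2\gamma a^2)|\xi|^2.$$
Every $L>2\gamma a^2$ therefore works. ∎

**Proposition 4.8.** Suppose that $S$ is robustly safe and that a path-complete graph has a local certificate of degree $d$. Then this graph carries a robust polynomial PCBF with $B_v<0$ on $X_0$. Moreover, there is $c>0$ such that, for each edge, $B_v(x)-B_{v'}(f_\sigma(x))$ is at least $c|x-z|^d$ near each $z$ with $(z,\sigma)$ recurrent, and is positive elsewhere on $X$.

*Proof.* Choose smooth functions $b_v$ equal to $p_{v,z}(x-z)$ near each $z\in Z$. By (4.3) and differentiability, there are $r,c_1>0$ such that
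$$b_v(x)-b_{v'}(f_\sigma(x))\ge c_1|x-z|^d$$
on every edge, whenever $(z,\sigma)$ is recurrent and $|x-z|<r$. The remaining pairs $(x,\sigma)$ form a compact set $\mathcal K$ that contains no recurrent pair.

For $(x,\sigma)\in\mathcal K$, apply Lemma 4.5(c) with $Y=\{f_\sigma(x)\}$ and $Y'=\{x\}$. By compactness, a finite sum $h_1$ of the resulting functions decreases strictly at every pair in $\mathcal K$, and it never increases. Let $h_0$ be given by the same lemma for $Y=X_0$ and $Y'=X_u$. Put
$$\hat B_v=h_0-\tfrac12+\kappa(h_1+\kappa'b_v).$$
For small $\kappa'>0$, and then small $\kappa>0$, these smooth functions have the required strict signs and decrease.

Approximate $\hat B_v$ by a polynomial in the $C^d$ norm on a ball containing $X$. Add a small Hermite interpolant so that all derivatives of order less than $d$ agree on $Z$. For any prescribed $\nu>0$, Taylor's formula shows that we can obtain in this way a polynomial $B_v$ with
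$$|B_v-\hat B_v|\le\nu\operatorname{dist}(\cdot,Z)^d\quad\text{on }X.$$
At a recurrent pair, $\operatorname{dist}(f_\sigma(x),Z)=O(|x-z|)$. Hence, for small $\nu$, the signs and the decrease persist.

Finally, $|\nabla B_{v'}(y)|=O(|y-z'|^{d-1})$ at each $z'\in Z$. Near a recurrent pair, the error allowed in (4.1) thus changes $B_{v'}$ by $O(\varepsilon|x-z|^d)$. On $\mathcal K$ it changes $B_{v'}$ by $O(\varepsilon)$. For small $\varepsilon$, the decrease absorbs both changes. ∎

**Proof of Theorem 4.4.** Propositions 4.7 and 4.8 give (2)⇒(3), with a threshold that does not involve $X_0$ or $X_u$. The implication (3)⇒(1) is immediate.

Assume (1), and take $Z$ and $W$ from Section 4.2. By Lemma 4.6, Lemma 4.5(b) applies with $F=W(Z)$. Since $W\le0$ on $X_0$ and $W>0$ on $X_u$, we have $x\not\rightsquigarrow y$ for all $x\in X_0$, $y\in X_u$. Closedness and compactness give robust safety.

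Lemma 4.5(b) also shows that $W$ is constant along each recurrent trajectory. By Lemma 4.6, at least one of any two consecutive points of such a trajectory lies in $Z$. All recurrent points therefore lie in the finite set $Z\cup\bigcup_\sigma f_\sigma(Z)$. Enlarge $Z$ to contain them.

Now let $(\xi_t)$ be a bounded solution of (4.2), and let $c$ be the common value of $W(z_t)$. For small $s>0$, the points $x_t=z_t+s\xi_t$ lie in $X$ and satisfy $\operatorname{dist}(x_t,Z)=s|\xi_t|$. By differentiability they form an admissible sequence. Hence $W(x_t)$ is monotone, with limits $c_\pm$ as $t\to\pm\infty$.

Pass to a subsequence $t_j\to+\infty$ along which, for $i=0,1,2$, the pairs $(z_{t_j+i},\sigma_{t_j+i})$ are constant and the vectors $\xi_{t_j+i}$ converge. The limit is an admissible sequence of three points on which $W=c_+$. By Lemma 4.6, one of these points lies in $Z$, so the corresponding limit of $\xi$ is zero. Thus $c_+=c$, and likewise $c_-=c$.

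It follows that $W(x_t)$ is constant, so $\xi_t\ne0$ for at most one $t$. But $\xi_t\ne0$ implies $\xi_{t-1}\ne0$. Hence $\xi\equiv0$, which proves (2). ∎

**Corollary 4.9.** Suppose that statement (2) of Theorem 4.4 holds.

(a) If the modes are polynomial and $X,X_0,X_u$ are defined by Archimedean quadratic modules, then for large $L$ some polynomial PCBF on $\mathcal D_L$ has SOS proofs of all its inequalities.

(b) Suppose that every recurrent point is a common equilibrium at which the Jacobians, or their inverses, have joint spectral radius less than one. Then a graph with one node carries a robust polynomial PCBF.

*Proof.* (a) Take $d=2$ in Proposition 4.8. An Archimedean quadratic module contains every polynomial that is positive on the set it defines [19]. It also contains every nonnegative polynomial whose zeros in that set are finitely many interior points with positive definite Hessian [20]. These two facts cover the sign conditions and (3.1), respectively.

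(b) Let $A_\sigma$ be the Jacobians at a recurrent point. For large even $d$, the series $\sum_w|A_w\xi|^d$ converges in the first case, and $-\sum_w|A_w^{-1}\xi|^d$ converges in the second. The sum is a form satisfying (4.3), so Proposition 4.8 applies. ∎

## 5. Necessity of Large Graphs

By Corollary 4.9(b), sinks and sources can be handled by raising the degree. We now show that saddles cannot. Put $\eta=1/100$ and
$$H_\pm=\begin{bmatrix}1&\pm\eta\\0&1/2\end{bmatrix}.$$
For $0<\delta\le1/10$, let $S_\delta$ be the linear system on $\mathbb R^2$ with modes $(1+\delta)H_\pm$. We use the specification
$$X_0=\{|x_2|\le|x_1|/2\},\qquad X_u=\{|x_2|\ge2|x_1|+1\}.\tag{5.1}$$

**Theorem 5.1 (Optimal Graph Size).** For (5.1), the system $S_\delta$ has a quadratic PCBF with $O(\delta^{-1/2})$ nodes. The least number of nodes of a polynomial PCBF, over all graphs and all degrees, is $\Theta(\log(1/\delta))$ as $\delta\to0$.

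This lower bound uses the fact that $X_0$ is a cone. With two more modes, the obstruction becomes local and independent of the specification.

**Theorem 5.2 (Graph Size Cannot Be Traded for Degree).** For every $N$ there is a nonempty open set $\mathcal U_N\subset(\mathbb R^{2\times2})^4$ such that the following hold for each $\mathbf A\in\mathcal U_N$:

1. The linear system with modes $\mathbf A$ has a quadratic PCBF for (5.1).
2. Let $S$ be any planar system with four $C^1$ modes that has a common equilibrium in $\operatorname{int}X$ with Jacobians $\mathbf A$. Then $S$ has no analytic PCBF with at most $N$ nodes, for any specification.

The idea behind both lower bounds is that some node of a small graph must serve two quite different futures. Along the unstable direction, its function must then have a peak with a corner. A polynomial of degree $d$ cannot approximate this corner well, even after taking the $d$-th root.

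### 5.1. An Obstruction That Is Uniform in the Degree

The next lemma belongs to the theory of fast decreasing polynomials [17].

**Lemma 5.3.** Let $d\ge1$ and $b>0$. Let $Q$ be a real polynomial of degree at most $2d$ with $Q(0)=1$ and $|Q(t)|\le e^{d(\zeta-b|t|)}$ on $[-1,1]$. Then $\zeta\ge\frac12e^{-48/b}$.

*Proof.* Chebyshev's inequality gives $|Q(t)|\le e^{d\zeta}(2|t|)^{2d}$ for $|t|\ge1$. Put $s=\frac12e^{-48/b}$. Apply the sub-mean inequality to $\log|Q|$ on the circle of radius $s$, and then the Poisson inequality in each half-plane. This gives
$$0\le\int_{\mathbb R}\log|Q(t)|\,P(t)\,dt,\qquad P(t)=\frac1{2\pi}\int_0^{2\pi}\frac{s|\sin\alpha|}{\pi|t-se^{i\alpha}|^2}\,d\alpha.$$
Here $P$ is a probability density. For $|t|\ge2s$ we have $|t|/2\le|t-se^{i\alpha}|\le3|t|/2$, and hence $s/(12t^2)\le P(t)\le s/t^2$. Dividing by $d$, we obtain
$$0\le\zeta-\frac{bs}6\log\frac1{2s}+4s\int_1^\infty\frac{\log 2t}{t^2}\,dt\le\zeta-8s+7s.$$
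Thus $\zeta\ge s$. ∎

For planar matrices, write $A_w(1,t)^\top=\mu_w(t)\,(1,g_w(t))^\top$. So $g_w$ is the action on slopes. We study forms $u_v$ of a common degree $d\ge1$ that satisfy
$$u_{v'}(A_\sigma x)\ge u_v(x)\qquad\text{for all }x\in\mathbb R^2,\ (v,\sigma,v')\in\mathcal E.\tag{5.2}$$

**Remark 5.4.** Suppose that the graph is strongly connected and the matrices are invertible. If one $u_v$ is zero, then all its descendants are nonnegative and all its ancestors are nonpositive. Hence either all the forms are zero, or none is.

**Proposition 5.5.** There is an absolute constant $C$ with the following property. Let $\mathcal G$ be path-complete over $\{+,-\}$ with at most $N$ nodes. Let $0<r\le1/2$ and $\varepsilon>0$, and let the entries of $A_\pm$ be within $\varepsilon$ of those of $H_\pm$. If nonzero forms satisfy (5.2), and $u_v(1,t)\ge0$ for all $v$ and $|t|\le r$, then $\varepsilon\ge e^{-CN/r}$.

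*Proof.* By Lemma 3.2, we may assume that $\mathcal G$ is strongly connected. Suppose that $\varepsilon<e^{-CN/r}$, and put
$$k=\Big\lceil\frac{\log(1/\varepsilon)}{\log(3/2)}\Big\rceil,\qquad\zeta=(6N+16k+1)\varepsilon.$$
If $C$ is large, then $20\varepsilon\le r$, $2^k\ge2N$ and $\zeta\le\sqrt\varepsilon$.

*The nodes have almost equal peaks.* For $|t|\le1$ we have $\mu_\pm(t)\ge3/4$ and $|g_\pm(t)|\le\frac23|t|+3\varepsilon$. Thus $[-r,r]$ and $J=[-10\varepsilon,10\varepsilon]$ are invariant, and every word of length $k$ maps the first interval into the second.

On $[-r,r]$, put $\phi_v(t)=\frac1d\log u_v(1,t)$, with $\log0=-\infty$. A path labeled $w$ from $v$ to $v'$ gives
$$\phi_v(t)\le\log\mu_w(t)+\phi_{v'}(g_w(t)).\tag{5.3}$$
The maxima $M_v=\max_J\phi_v$ are finite, because the forms are nonzero. Since $\mu_\pm\le1+3\varepsilon$ on $J$, every edge gives $M_v\le M_{v'}+3\varepsilon$. By strong connectivity, any two of these maxima differ by at most $3N\varepsilon$.

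*Some node serves two different futures.* For $w=\sigma_0\ldots\sigma_{k-1}$, the first row of $H_w$ is $(1,\theta_w)$, where $\theta_w=\eta\sum_j\sigma_j2^{-j}$. Since $\|H_\pm\|_1=1$, we have
$$\|A_w-H_w\|_1\le(1+2\varepsilon)^k-1\le4k\varepsilon.$$
Hence $\mu_w(t)\le1+\theta_wt+8k\varepsilon$. If a path labeled $w$ starts at $v$, then (5.3) yields
$$\phi_v(t)\le M_v+\theta_wt+(3N+8k)\varepsilon\qquad(|t|\le r).\tag{5.4}$$
The $2^k$ numbers $\theta_w$ are equally spaced, with gap $4\eta2^{-k}$. Some node $v$ starts paths for at least $2^k/N$ words. At this node, (5.4) holds for two slopes with $\theta-\theta'\ge2\eta/N$.

*The two futures force a corner.* Let $t^*\in J$ attain $M_v$, and define the even polynomial
$$Q(t)=\frac{u_v(1,t^*+rt/2)\;u_v(1,t^*-rt/2)}{u_v(1,t^*)^2}.$$
For $0\le t\le1$, apply (5.4) with $\theta'$ to the first factor and with $\theta$ to the second. Since $|(\theta+\theta')t^*|\le\varepsilon$, we get $\frac1d\log|Q(t)|\le\zeta-\eta rt/N$. Lemma 5.3 now gives
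$$\sqrt\varepsilon\ge\zeta\ge\tfrac12e^{-48N/(\eta r)}.$$
For large $C$ this contradicts $\varepsilon<e^{-CN/r}$. ∎

### 5.2. Construction of Small Graphs

Let $\mathcal G_M$ have the $2M+1$ nodes $\theta=2\eta j/M$, $|j|\le M$. Include the edge $(\theta,\pm,\theta')$ whenever
$$h=\pm\eta+\theta'/2-\theta\quad\text{satisfies}\quad|h|\le\eta/M.$$
Every node has an incoming edge with each label, so $\mathcal G_M$ is path-complete.

**Proposition 5.6.** Let $K=\lceil\log_2(1/\delta)\rceil$. For $S_\delta$ and (5.1):

(a) If $M\ge\delta^{-1/2}$, then $\mathcal G_M$ carries a PCBF made of quadratic forms, for which (3.1) is strict at every $x\ne0$.

(b) If $M\ge90(K+1)$, then $\mathcal G_M$ carries a polynomial PCBF.

*Proof.* Put $q(y)=y_2^2-y_1^2$ and $\lambda=1+\delta$. We take
$$B_\theta(x)=p(x_1+\theta x_2,\,x_2),$$
where $p$ is a form with the same sign as $q$. The sign conditions on $X_0$ and $X_u$ hold because $|\theta|\le2\eta$. In the coordinates $y=(x_1+\theta x_2,x_2)$, condition (3.1) becomes
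$$p(y')\le p(y),\qquad y'=\lambda\,(y_1+hy_2,\ y_2/2).\tag{5.5}$$

(a) Take $p=q$, and put $z=y_1+hy_2$. Since $y_1^2\le\lambda z^2+(1+1/\delta)h^2y_2^2$,
$$q(y)-q(y')\ge(\lambda^2-\lambda)z^2+\big(1-\lambda^2/4-(1+1/\delta)h^2\big)y_2^2.$$
The right side is positive definite, because $h^2\le\delta/4$.

(b) For an integer $\ell\ge1$, define polynomials $J_\ell$ and $F_\ell$ by
$$J_\ell(\sin^2\alpha)=\Big(\frac{\sin\ell\alpha}{\ell\sin\alpha}\Big)^4,\qquad F_\ell(s)=4-\ell^2\int_0^sJ_\ell.$$
Then $\deg F_\ell<2\ell$. On $[0,1]$ we have $0\le J_\ell(s)\le\min\{1,(\ell^2s)^{-2}\}$, so $F_\ell$ is nonincreasing with values in $[2,4]$. If $\ell^2s\le1$, then $J_\ell(s)\ge(2/\pi)^4>1/7$.

Let $D=2^{K+1}(K+1)+1$, which is odd. With $s=y_2^2/|y|^2$, put
$$p(y)=q(y)^D\,|y|^{2D}\prod_{j=0}^KF_{2^j}(s)^{2^{K-j}}.$$
The product has degree less than $D$ in $s$, so $p$ is a form of degree $4D$. Its real $D$-th root is
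$$\Psi(y)=(y_2^4-y_1^4)\,e^{\psi(s)},\qquad\psi=\beta\sum_{j=0}^K2^{-j}\log F_{2^j},\qquad\beta=\frac{2^K}D.$$
We have $\frac1{3(K+1)}\le\beta\le\frac12$. Hence $\psi$ is nonincreasing, its oscillation is at most $\log2$, and $|h|\le\beta/3000$. We check that $\Psi(y')\le\Psi(y)$ for $y\ne0$.

*Case 1: $|y_2|\ge|y_1|$.* Here $\Psi(y)\ge0$, so we may assume that $\Psi(y')>0$. Then $|y_1|\le0.51|y_2|$, and $y_2^4-y_1^4\ge0.9y_2^4$. Since $(y_2')^4\le y_2^4/8$, we get $\Psi(y')\le\frac14y_2^4e^{\psi(s)}\le\Psi(y)$.

*Case 2: $|y_2|<|y_1|$.* By homogeneity, take $y=(1,t)$. The slope $t'$ of $y'$ satisfies $t'^2\le t^2/3$. Both values of $\Psi$ are therefore negative, and $1-t'^4\ge1-t^4$. The corresponding values of $s$ satisfy
$$s'\le t^2/3,\qquad t^2/2\le s\le t^2.$$
It suffices to prove that
$$4\log\big(\lambda(1+ht)\big)+\psi(s')-\psi(s)\ge0.$$
If $|t|\le\delta$, this holds because $\lambda(1+ht)\ge1$. Otherwise, choose $\ell=2^j$ with $0\le j\le K$ and $1/2<\ell|t|\le1$. Then $F_\ell(s')-F_\ell(s)\ge\ell^2t^2/42$, and so
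$$\psi(s')-\psi(s)\ge\frac\beta\ell\cdot\frac{\ell^2t^2}{168}\ge\frac{\beta|t|}{336}\ge8|ht|\ge-4\log(1+ht).$$
This proves (5.5). ∎

**Proof of Theorem 5.1.** Proposition 5.6 gives both upper bounds. Conversely, take a polynomial PCBF with $N$ nodes, and restrict it to a path-complete strongly connected component. Let $d\ge1$ be the largest degree occurring there, and put
$$u_v(x)=-\lim_{s\to\infty}s^{-d}B_v(sx).$$
These forms satisfy (5.2) and are nonnegative on the cone $X_0$. By Remark 5.4, none is zero. Proposition 5.5, with $r=1/2$ and $\varepsilon=\delta$, gives $N\ge\log(1/\delta)/(2C)$. ∎

### 5.3. Independence of the Specification

We now add two modes whose unstable directions fill an interval. They force the sign condition that previously came from $X_0$.

Let $(\tau_j)_{j\ge0}$ be a binary sequence that contains every finite binary word. Put $\tau=\frac25\sum_j\tau_j(3/5)^j\in(0,1)$ and
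$$H_i=\frac54\begin{bmatrix}1&0\\\frac25\eta(i-\tau)&\frac35\end{bmatrix},\qquad i=0,1.$$
For $\delta\ge0$, write $\mathbf A^\delta=\big((1+\delta)H_+,(1+\delta)H_-,H_0,H_1\big)$.

**Proposition 5.7.** For every $N$ there is a neighborhood of $\mathbf A^0$ in which the following holds. On every strongly connected path-complete graph over $\{+,-,0,1\}$ with at most $N$ nodes, and in every degree $d\ge1$, the only solution of (5.2) is zero.

*Proof.* There are finitely many such graphs, so we may fix one.

*Choice of words.* In this step the matrices are $\mathbf A^0$. In the coordinate $s=\tau+t/\eta$, the maps $g_0,g_1$ are $s\mapsto\frac35s+\frac25i$. Let $I$ and $I'$ be the slope intervals given by $s\in[0,1]$ and $s\in[0.1,0.9]$. All four slope maps are increasing and map $I$ into itself, and $\mu_\sigma>0$ on $I$. Moreover, $g_0(I)\cup g_1(I)=I$, and
$$0\in g_{\tau_0}\circ\cdots\circ g_{\tau_j}(I)\quad\text{for every }j.$$

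Choose $w$ for which $R(w)$ has the least cardinality. Then $R(bw)=R(w)$ for every word $b$. The interior of $g_w(I')$ contains an interval $g_{i_0}\circ\cdots\circ g_{i_l}(I)$ with binary indices. The block $i_0\ldots i_l$ occurs in $(\tau_j)$, starting at some position $j$. With $\bar w=w\,\tau_{j-1}\ldots\tau_0$, it follows that $0\in\operatorname{int}g_{\bar w}(I')$.

Let $U$ be the set of nodes reachable from $R(\bar w)$ by edges labeled $\pm$. The subgraph formed by $U$ and these edges is path-complete over $\{+,-\}$. Each node of $U$ lies in $R(\bar wa)$ for some word $a$ over $\{+,-\}$ with $|a|<N$. Since $g_\pm(0)=0$, we also have $0\in\operatorname{int}g_{\bar wa}(I')$.

*Perturbation.* In the coordinate $s$, the intervals $g_0(I')$ and $g_1(I')$ are $[0.06,0.54]$ and $[0.46,0.94]$. By continuity, there are $r\in(0,1/2]$ and a neighborhood of $\mathbf A^0$ in which the matrices are invertible and:

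- $g_0(I')\cup g_1(I')\supseteq I'$, and $\mu_0,\mu_1\ge6/5$ on $I'$;
- $g_{\bar wa}(I')\supseteq[-r,r]$, and $\mu_{\bar wa}>0$ on $I'$, for each of the finitely many words $a$ above.

*The sign condition.* Suppose that (5.2) has a nonzero solution for a tuple in this neighborhood. By Remark 5.4, no $u_v$ is zero. Fix $t\in I'$ and $v\in R(\bar wa)$. For each $k$, the first property provides a binary word $b$ of length $k$ and a point $t_k\in I'$ with $g_b(t_k)=t$ and $\mu_b(t_k)\ge(6/5)^k$. Since $R(b\bar wa)=R(\bar wa)$, some path labeled $b\bar wa$ ends at $v$. Hence
$$u_v\big(A_{\bar wa}(1,t)^\top\big)\ge\mu_b(t_k)^{-d}\min_{v_0}u_{v_0}(1,t_k).$$
The right side tends to zero as $k\to\infty$. By the second property, $u_v(1,\cdot)\ge0$ on $[-r,r]$ for every $v\in U$.

The number $r$ does not depend on $d$. Shrink the neighborhood so that the entries of $A_\pm$ are within $\frac12e^{-CN/r}$ of those of $H_\pm$. Proposition 5.5, applied on $U$, then gives a contradiction. ∎

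**Proof of Theorem 5.2.** Choose $\delta\in(0,1/10]$ so that $\mathbf A^\delta$ lies in the interior of the neighborhood from Proposition 5.7. Take the quadratic PCBF of Proposition 5.6(a), and add all possible edges labeled $0$ and $1$. Every node has an incoming edge with each label, so the graph is path-complete.

On a new edge, $B_\theta(x)-B_{\theta'}(H_ix)$ differs from $\frac9{16}x_1^2+\frac7{16}x_2^2$ by at most $0.1|x|^2$. This is because $|\theta|,|\theta'|\le0.02$ and the lower left entry of $H_i$ has modulus at most $0.005$. All the decreases are therefore positive definite, and they remain so near $\mathbf A^\delta$. Let $\mathcal U_N$ be a small open ball around $\mathbf A^\delta$. This proves statement (1).

For statement (2), place the equilibrium at $0$. Suppose that an analytic PCBF with at most $N$ nodes exists, and restrict it to a path-complete strongly connected component. By (3.1), all $B_v(0)$ equal one number $c$. No $B_v-c$ vanishes identically near $0$. Let $d\ge1$ be the least order of vanishing among these functions, and put
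$$u_v(x)=-\lim_{s\downarrow0}s^{-d}\big(B_v(sx)-c\big).$$
These forms are not all zero. Since $f_\sigma(sx)=sA_\sigma x+o(s)$, they satisfy (5.2). This contradicts Proposition 5.7. ∎

## 6. Case Studies

### 6.1. A Bistable System on a Compact State Set

This example shows that the graph size in Theorem 4.4 cannot be bounded, even for four planar modes. Fix $N$, and let $A_\sigma$ be the matrices of the center $\mathbf A^\delta$ of $\mathcal U_N$. Choose two smooth functions:

- $\chi_1$ is odd, equals $y$ near $0$, satisfies $y\le\chi_1(y)\le1$ on $[0,1]$, and equals $1$ for $y\ge1$;
- $\chi_2$ takes values in $[0,1]$, equals $1$ near $0$, and vanishes for $|y|\ge1$.

On $X=[-2,2]^2$, define
$$f_\sigma(x)=\Phi(A_\sigma x),\qquad\Phi(y)=\big(\chi_1(y_1),\ \chi_2(y_1)y_2\big).$$
All modes are identically $e=(1,0)$ near $e$, and identically $-e$ near $-e$. Let $X_0$ and $X_u$ be small closed discs around $e$ and $-e$. Then Assumption 4.1 holds, and the system is robustly safe.

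Put $V(x)=|x_2|-|x_1|$ and $W=\max\{V,-1\}$. Direct calculation gives
$$V(A_\sigma x)\le V(x)-\delta\|x\|_1,\qquad V(\Phi(y))\le W(y).\tag{6.1}$$
So $W$ never increases, and it decreases strictly unless $x=0$ or $W(x)=-1$. By Lemma 4.5(b), every recurrent point is of one of these two kinds. Recurrent points lie in the image of $\Phi$, so they are $0$ and $\pm e$.

The Jacobians vanish at $\pm e$. At $0$, the first inequality in (6.1) shows that any bounded solution of (4.2) is summable. Along it, $V$ tends to zero in both time directions, and the same inequality then forces the solution to vanish.

By Theorem 4.4, the system has a robust polynomial PCBF. By Theorem 5.2, it has no analytic PCBF with at most $N$ nodes.

Constant multipliers do not help. Suppose that (3.1) is replaced by $B_{v'}\circ f_\sigma\le\lambda B_v$, with one constant $\lambda\ge0$ per edge. Restrict to a path-complete strongly connected component, and rescale so that $B_v(-e)=1$. Evaluating at $-e$ shows that all rescaled multipliers are at least $1$. Each analytic $B_v$ is negative somewhere in $X_0$ and bounded on $X$. Repeating a cycle therefore shows that the product of its multipliers is at most $1$. Hence all multipliers equal $1$, and the lower bound still applies.

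### 6.2. The Two-Car Platoon

The nonlinear example of [1, Section 6.1] has $X=[0,10]^2$ and
$$f_\sigma(x)=\big(c_\sigma x_2+0.9x_1-0.02x_1^2,\ \ 2+0.8x_2-0.04x_2^2\big),\qquad c_1=0.01,\ c_2=0.$$
Its initial set contains $(3,5)$. We take $X_u=\{x\in X: x_2-x_1\le0.2\}$, as in the simulation figure of [1]. The formula printed there has the opposite inequality, which would put $X_0$ inside $X_u$.

This example shows how infinite recurrence can exclude even non-robust certificates. The segment $x_2=5$ is invariant, and both modes contract it with ratio at most $0.9$. The word $w_k$, consisting of mode 1 followed by $k$ copies of mode 2, has a fixed point $(s_k,5)$ with $0<s_k\le10\cdot0.9^k$. Infinitely many of these points are distinct.

In a path-complete graph, some power of $w_k$ labels a closed path, based at a node $v$. Iterating (3.1) around this path shows that $s_k$ minimizes $B_v(\cdot,5)$ on $[0,10]$. Some node thus has infinitely many minimizers. If its function is analytic, it is constant on the segment. But the segment contains both $(3,5)\in X_0$ and $(5,5)\in X_u$.

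The platoon therefore has no analytic PCBF on any graph. In particular, the numerically computed quadratics reported for it in [1] cannot satisfy Definition 3.1 exactly.

## 7. Conclusion and Discussion

Under Assumption 4.1, robust polynomial PCBFs exist exactly for the robustly safe systems with finite hyperbolic recurrence. Within this class, the degree is enough to handle the shape of the specification and the transient dynamics. The graph is needed only for the linearized dynamics along recurrent trajectories. At a saddle, the number of nodes required can be arbitrarily large in every degree.

The lower bounds concern polynomial or analytic templates and the convex condition (3.1). They do not extend to nonsmooth templates: $|x_2|-|x_1|$ is a common barrier function for $S_\delta$. They also do not cover state-dependent multipliers, whose joint search with the barrier functions is nonconvex.

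Two questions remain open. One is whether Theorem 5.2 holds with two planar modes. The other is whether Theorem 4.4 extends to systems whose recurrent set is a normally hyperbolic algebraic set, as in consensus problems.
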